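# A short proof of the corrected convergence bound for cyclical MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Wang, Liu, Smith and Atchadé (2024) bounds the total variation error of cyclical MCMC by a geometric sequence in the number of cycles. As printed, the theorem is false: even with fast mixing kernels, the sampler can converge to the wrong limit for every cycle length $L\ge2$. We give a short proof of the correct statement, which is the two-term bound that their argument reaches, with the same constants and under a slightly weaker assumption. The proof expands one square for a pair of conditionally independent draws and uses no operator theory. The same inequality gives geometric convergence to the actual limit, and a bias of order $1/L$ in the fast mixing regime.

## 1. INTRODUCTION

Tempering helps a Markov chain move between the modes of a target distribution $\Pi$ by flattening that distribution. Cyclical MCMC (Zhang et al. (2020)) varies the temperature along a deterministic cycle of length $L$ and records the state at the end of each cycle. Since the changes of temperature are not corrected, one needs to know how far the law $\nu^{(kL)}$ of the $k$-th recorded state is from $\Pi$.

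Wang et al. (2024) study this question with a spectral gap argument. Their main result, Theorem 7 in the arXiv version (whose text and numbering we follow), asserts that
$$
\|\nu^{(kL)}-\Pi\|_{\rm tv}^2\le \mathsf{Var}_0(f_0)\,\Lambda_L^k,\qquad k\ge1. \tag{1}
$$
Here $f_0$ is the initial density with respect to $\Pi$, and $\Lambda_L$ is a constant recalled below.

**Inequality (1) is false, so we do not prove it as printed.** Taking $f_0=1$ in (1) would show that every cycle preserves $\Pi$, and a simple example shows otherwise. The error is in the last sentence of the original proof. The display before that sentence is correct, and it gives
$$
\|\nu^{(kL)}-\Pi\|_{\rm tv}^2\le \mathsf{Var}_0(f_0)\,\rho_L^k+\Lambda_L\sum_{i=0}^{k-1}\rho_L^i \tag{2}
$$
for a second constant $\rho_L$. We give a simpler proof of (2), with no loss in constants or generality. We know of no other proof of (2), and of no earlier correction of (1).

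The ingredients are classical. Bounding the chi-square distance through the Dirichlet form of a two-step kernel goes back to Mihail (1989) and Fill (1991). Writing the square of a conditional expectation with two conditionally independent draws is familiar from the analysis of data augmentation (Liu et al. (1994)). For nonhomogeneous chains on discrete spaces, Saloff-Coste and Zúñiga (2010) and Moumeni (2024) give spectral bounds on how fast the initial law is forgotten. The constants used here, and the variance recursion behind (2), are due to Wang et al. (2024).

Section 2 describes the sampler and the example. Section 3 states the results, and Section 4 compares the two proofs. The proof of (2) is in Section 5 and needs only the definitions. Section 6 proves a corollary.

## 2. CYCLICAL MCMC SAMPLING

Let $\Theta\subseteq\mathbb R^p$ be a Borel set and $\mathcal E:\Theta\to\mathbb R$ a measurable function. Fix a cycle length $L\ge1$ and a schedule $\beta:[0,\infty)\to[0,1]$ of period $1$ with $\beta(0)=1$. With $\beta_j=\beta(j/L)$, consider the probability densities
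$$
\Pi_j(\theta)\propto e^{-\beta_j\mathcal E(\theta)},\qquad j\ge0,
$$
which we assume to be well defined. We use the same symbols for the corresponding measures. The target is $\Pi=\Pi_0=\Pi_L=\Pi_{2L}=\cdots$.

At step $j$ the sampler applies a Markov kernel $M_j$ that preserves $\Pi_j$. Every cycle uses the same kernels, so $M_{j+L}=M_j$. Starting from a law $\nu^{(0)}$, the law after $j$ steps is $\nu^{(j)}=\nu^{(j-1)}M_j$.

### 2.1. A toy example

Take any $L\ge2$, and
$$
\Theta=[0,\tfrac15],\qquad \mathcal E(\theta)=\theta,\qquad \beta(t)=\frac{1+\cos(2\pi t)}2,\qquad M_j(x,\cdot)=\tfrac12\delta_x+\tfrac12\Pi_j .
$$
Then $\nu^{(j)}=\frac12\nu^{(j-1)}+\frac12\Pi_j$, and therefore
$$
\nu^{(kL)}=2^{-kL}\nu^{(0)}+(1-2^{-kL})\Pi_\star,\qquad\text{where}\quad \Pi_\star=\sum_{i=1}^L\frac{2^{i-1}}{2^L-1}\,\Pi_i. \tag{3}
$$
The mean of the density proportional to $e^{-b\theta}$ is strictly decreasing in $b$, because its derivative is minus the variance. Since $\beta_i<1$ for $1\le i<L$, the mean of $\Pi_\star$ exceeds that of $\Pi$. So from every initial law, $\nu^{(kL)}$ converges to $\Pi_\star\ne\Pi$.

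## 3. THEORETICAL RESULTS

### 3.1. The main bound

We write $\mu(f)=\int f\,{\rm d}\mu$ and $Mf(x)=\int M(x,{\rm d}y)f(y)$. The measure with density $f$ with respect to $\mu$ is denoted $f\mu$, and $\|\mu\|_{\rm tv}=\sup_{|f|\le1}|\mu(f)|$. Let $\mathcal L_j^2=L^2(\Pi_j)$, let $\mathsf{Var}_j$ be the variance under $\Pi_j$, and put $r_j=\Pi_{j-1}/\Pi_j$.

The change of target and the mixing at step $j$ are measured by
$$
\alpha_j=\sup_{\Pi_{j-1}(f^2)=1}\ \iint f(x)^2\,|r_j(z)-1|\;\Pi_{j-1}({\rm d}x)M_j^2(x,{\rm d}z)
$$
and
$$
\lambda_j=\inf_{\substack{f\in\mathcal L^2_{j-1}\\ \mathsf{Var}_{j-1}(f)>0}}\ \frac{\iint (f(x)-f(z))^2\,r_j(z)\;\Pi_{j-1}({\rm d}x)M_j^2(x,{\rm d}z)}{2\,\mathsf{Var}_{j-1}(f)}.
$$
We set
$$
a_j=1-\lambda_j+\alpha_j,\qquad \rho_L=\prod_{j=1}^La_j,\qquad \Lambda_L=\sum_{i=1}^L\alpha_i\prod_{\ell=i+1}^La_\ell .
$$
The constants $\alpha_j$, $\lambda_j$ and $\Lambda_L$ are exactly those of Wang et al. (2024), with their kernel $Q_j(x,{\rm d}z)=M_j^2(x,{\rm d}z)r_j(z)$ written out.

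**H1′.** *For $1\le j\le L$, the kernel $M_j$ is $\Pi_j$-reversible and $\alpha_j<\infty$.*

**Remark 1.** The original assumption H1 requires reversibility and $\|r_j\|_\infty<\infty$. It implies H1′, since $\alpha_j\le\|r_j-1\|_\infty$.

The ratio $r_j$ is bounded whenever $\mathsf{osc}(\mathcal E)=\sup\mathcal E-\inf\mathcal E$ is finite. Indeed, $\log r_j$ has oscillation $d_j=|\beta_j-\beta_{j-1}|\,\mathsf{osc}(\mathcal E)$, and $\Pi_j(r_j)=1$. Hence
$$
e^{-d_j}\le r_j\le e^{d_j}\qquad\text{and}\qquad \alpha_j\le e^{d_j}-1. \tag{4}
$$
This is essentially Proposition 4 of Wang et al. (2024). □

**Proposition 2.** *The example of Section 2.1 satisfies H1. For every $L\ge2$ and every initial density $f_0\in\mathcal L_0^2$, inequality (1) fails for all large $k$. For $f_0=1$ it fails for every $k\ge1$.*

*Proof.* The kernels are reversible. By (4), $r_j\le e^{1/5}$ and $\alpha_j\le e^{1/5}-1<1/4$. Since $M_j^2(x,\cdot)=\frac14\delta_x+\frac34\Pi_j$, we have $\lambda_j=3/4$. Thus $0<a_j<1/2$ and $\Lambda_L<1/2$.

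The right side of (1) therefore tends to $0$, while by (3) the left side tends to $\|\Pi_\star-\Pi\|^2_{\rm tv}>0$. If $f_0=1$, the right side is $0$ and the left side is $(1-2^{-kL})^2\|\Pi_\star-\Pi\|_{\rm tv}^2$. ∎

Thus no bound on $\|\nu^{(kL)}-\Pi\|_{\rm tv}$ that vanishes as $k\to\infty$ can follow from H1 and fast mixing. The corrected theorem reads as follows.

**Theorem 3.** *Assume H1′, and let $\nu^{(0)}=f_0\Pi$ with $f_0\in\mathcal L_0^2$. Then for every $j\ge1$ we have $a_j\ge0$, and $\nu^{(j)}=f_j\Pi_j$ with*
$$
\mathsf{Var}_j(f_j)\le a_j\,\mathsf{Var}_{j-1}(f_{j-1})+\alpha_j. \tag{5}
$$
*Consequently, for every $k\ge1$,*
$$
\|\nu^{(kL)}-\Pi\|_{\rm tv}^2\le\mathsf{Var}_0(f_{kL})\le \mathsf{Var}_0(f_0)\,\rho_L^k+\Lambda_L\sum_{i=0}^{k-1}\rho_L^i .
$$

*Proof.* See Section 5. ∎

**Remark 4.** Both terms are needed. Proposition 2 shows this for the second. For the first, change the example by taking $\mathcal E=0$ and $f_0=2\cdot\mathbf 1_{[0,1/10]}$. Then $\Lambda_L=0$, $\rho_L=4^{-L}$, $\mathsf{Var}_0(f_0)=1$ and $\|\nu^{(kL)}-\Pi\|_{\rm tv}^2=4^{-kL}$. Here Theorem 3 holds with equality, and (1) fails although the sampler has no asymptotic bias. □

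### 3.2. The fast mixing regime

Geometric convergence does hold once $\Pi$ is replaced by the actual limit.

**Corollary 5.** *Assume H1′.*

*(i) If $\rho_L<1$, there is a unique probability density $f_\star\in\mathcal L_0^2$ such that $\Pi_\star=f_\star\Pi$ is invariant under $M_1\cdots M_L$. For every initial density $f_0\in\mathcal L_0^2$ and every $k\ge1$,*
$$
\|\nu^{(kL)}-\Pi_\star\|_{\rm tv}^2\le\mathsf{Var}_0(f_0-f_\star)\,\rho_L^k .
$$

*(ii) If $\lambda_j\ge\underline\lambda>0$ and $\alpha_j\le\bar\alpha\le\underline\lambda/2$ for all $j$, then $\rho_L\le(1-\underline\lambda/2)^L$ and*
$$
\|\Pi_\star-\Pi\|_{\rm tv}\le4\bar\alpha/\underline\lambda .
$$

*Proof.* See Section 6. ∎

**Remark 6.** If a cycle does preserve $\Pi$, then $f_\star=1$, and part (i) is (1) with $\rho_L$ in place of $\Lambda_L$. □

**Remark 7.** Suppose that $\mathcal E$ is bounded, $\beta$ is Lipschitz, and $\underline\lambda$ does not depend on $L$. By (4) and part (ii), the bias is then $O(1/L)$. Truquet (2016, Theorem 1) gives comparable tracking bounds under a uniform total variation contraction.

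This order cannot be improved in general. In Section 2.1, use the schedule $\beta(t)=(2t-1)^2$ on $[0,1]$. Then $1-\beta_{L-1}\ge2/L$, and $\Pi_{L-1}$ has weight at least $1/4$ in (3). The means of $\Pi_\star$ and $\Pi$ therefore differ by at least $c/(2L)$, where $c>0$ is the least variance of a density proportional to $e^{-b\theta}$ with $b\in[0,1]$. □

## 4. CONCLUDING REMARKS

The qualitative message of Wang et al. (2024) survives the correction: fast mixing kernels and long cycles give accurate samples. However, the bias is reduced only by lengthening the cycle, and running more cycles does not remove it. Their separate result on the multimodal regime is not considered here.

Both proofs of (2) pass through the recursion (5), and both expand the square in the definition of $\lambda_j$. The original proof treats two non-Markov kernels, $\bar M_j$ and $Q_j$, as operators on changing $L^2$ spaces. It needs four supporting arguments that are absent from ours.

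1. It proves that these operators are bounded (Lemma 16 there), which uses $\|r_j\|_\infty<\infty$. Here integrability comes from the definition of $\alpha_j$.
2. It identifies the adjoint of $\bar M_j$, and proves that $Q_j$ is self-adjoint and positive (also Lemma 16). Here conditional independence is enough.
3. It computes the two marginals of $\Pi_{j-1}({\rm d}x)Q_j(x,{\rm d}z)$ separately to reach its identity (21). Here they agree by exchangeability.
4. It gives a separate argument for $\lambda_j\le1+\alpha_j$, its inequality (22). Here this is a special case of the one-step inequality, because we allow signed densities.

Allowing signed densities also provides the contraction behind Corollary 5.

## 5. Proof of Theorem 3

**Lemma 8.** *Assume H1′, and let $f\in\mathcal L^2_{j-1}$ have any sign. Then $(f\Pi_{j-1})M_j=g\Pi_j$, where $g=M_j(r_jf)$, and*
$$
\mathsf{Var}_j(g)\le a_j\,\mathsf{Var}_{j-1}(f)+\alpha_j\,\Pi_{j-1}(f)^2. \tag{6}
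$$

*Proof.* Put $m=\Pi_{j-1}(f)$ and $v=\mathsf{Var}_{j-1}(f)$. The finite signed measure $f\Pi_{j-1}$ equals $(r_jf)\Pi_j$, so the formula for $g$ is reversibility. Since $M_j$ preserves total mass, $\Pi_j(g)=m$.

Draw $Y\sim\Pi_j$ and, given $Y$, draw $X$ and $Z$ independently from $M_j(Y,\cdot)$. The pair $(X,Z)$ is exchangeable, and by reversibility its law is $\Pi_j({\rm d}x)M_j^2(x,{\rm d}z)$. Weighting this law by $W=r_j(X)r_j(Z)$ gives $\Pi_{j-1}({\rm d}x)M_j^2(x,{\rm d}z)r_j(z)$. So the definitions of $\alpha_j$ and $\lambda_j$, with $r_j\le1+|r_j-1|$, give
$$
\mathbb E\big[Wf(X)^2\big]\le(1+\alpha_j)(v+m^2),\qquad \tfrac12\,\mathbb E\big[W(f(X)-f(Z))^2\big]\ge\lambda_jv .
$$
By exchangeability the first bound also holds for $f(Z)$. Hence $\lambda_j<\infty$ and every term below is integrable. Conditional independence and then exchangeability yield
$$
\begin{aligned}
\Pi_j(g^2)=\mathbb E\big[Wf(X)f(Z)\big]
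&=\mathbb E\big[Wf(X)^2\big]-\tfrac12\,\mathbb E\big[W(f(X)-f(Z))^2\big]\\
&\le(1+\alpha_j)(v+m^2)-\lambda_jv .
\end{aligned}
$$
Subtracting $m^2$ gives (6). ∎

Applying (6) to any $f$ with mean $0$ and variance $1$ shows that $a_j\ge0$. Applying it successively to $f_0,f_1,\dots$, which have mean $1$, gives (5). Composing (5) over one cycle gives
$$
\mathsf{Var}_0(f_{kL})\le\rho_L\,\mathsf{Var}_0(f_{(k-1)L})+\Lambda_L ,
$$
and induction on $k$ gives the stated variance bound. Finally, by the Cauchy–Schwarz inequality,
$$
\|\nu^{(kL)}-\Pi\|_{\rm tv}^2=\Pi(|f_{kL}-1|)^2\le\mathsf{Var}_0(f_{kL}).
$$
This proves the theorem. ∎

## 6. Proof of Corollary 5

(i) The probability densities form a closed subset of $\mathcal L_0^2$, and by Theorem 3 the map $T:f_0\mapsto f_L$ sends this set into itself. The difference of two densities $f,f'$ has mean $0$, and each step preserves the mean. Thus $L$ applications of Lemma 8 give
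$$
\Pi\big((Tf-Tf')^2\big)\le\rho_L\,\Pi\big((f-f')^2\big).
$$
By Banach's fixed point theorem, $T$ has a unique fixed point $f_\star$. Iterating the last display with $f'=f_\star$ and applying Cauchy–Schwarz proves (i).

(ii) We have $0\le a_j\le1-\underline\lambda/2$. This bounds $\rho_L$ and gives $\sqrt{a_j}\le1-\underline\lambda/4$. Start the chain from $f_0=f_\star$, so that $s_j=\mathsf{Var}_j(f_j)^{1/2}$ is finite and periodic in $j$. Write
$$
f_j-1=M_j\big(r_j(f_{j-1}-1)\big)+M_j(r_j-1).
$$
By Lemma 8, the first term has $\mathcal L_j^2$ norm at most $\sqrt{a_j}\,s_{j-1}$.

For the second term, put $u=|r_j-1|$. Taking normalized indicator functions in the definition of $\alpha_j$ shows that $M_j^2u\le\alpha_j$ almost everywhere for $\Pi_{j-1}$, hence for the equivalent measure $\Pi_j$. With $(X,Z)$ as in Lemma 8,
$$
\Pi_j\big((M_ju)^2\big)=\mathbb E[u(X)u(Z)]=\Pi_j(u\,M_j^2u)\le\alpha_j\,\Pi_j(u)=\alpha_j\,\Pi_j(M_j^2u)\le\alpha_j^2 .
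$$
So the second term has norm at most $\alpha_j$, and $s_j\le(1-\underline\lambda/4)s_{j-1}+\bar\alpha$. Maximizing over a period gives $\max_js_j\le4\bar\alpha/\underline\lambda$. Since $\|\Pi_\star-\Pi\|_{\rm tv}\le s_0$, this proves (ii). ∎
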